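# Levenberg–Marquardt Methods with Probabilistic Gradient Models: Persistent Noise, Convergence of the Iterates, and Tight Complexity at the Probability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergou, Gratton, and Vicente proved that their Levenberg–Marquardt method drives a subsequence of the gradients to zero almost surely, provided that the random gradient models become arbitrarily accurate with at least a guessed probability. Keeping their setting of exact function values and a Lipschitz gradient, we strengthen this theorem in three ways. First, the whole sequence of gradients tends to zero under a weaker condition, which has a partial converse and does not require the noise to vanish. It covers Gaussian noise of fixed variance when the Jacobian models are bounded and the guesses follow a sequence tending to zero. Second, under the original hypotheses with accuracy exponent $\alpha$, a Łojasiewicz exponent $\theta\in[1/2,1)$ guarantees almost sure convergence of bounded sequences of iterates if and only if $\alpha>2\theta$. Third, under the original hypotheses, we give matching upper and lower complexity bounds, including the case where the guess equals the true probability. The results also hold when the regularization is scaled by the norm of the model gradient.

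**Key words.** Levenberg–Marquardt method, nonlinear least squares, random models, persistent noise, Kurdyka–Łojasiewicz property, worst case complexity

## 1. Introduction.

This paper deals with nonlinear least squares problems whose objective function can be evaluated but whose gradient is known only through a random model. Such problems occur in variational data assimilation, where derivatives are estimated from an ensemble, and in derivative-free optimization, where they are estimated from random samples.

Bergou, Gratton, and Vicente [5] adapted the Levenberg–Marquardt method to this setting, building on the trust-region theory of Bandeira, Scheinberg, and Vicente [3]. They call a gradient model accurate if its error is at most $\kappa_{eg}/\gamma_j^\alpha$, where $\gamma_j$ is the regularization parameter and $\alpha\in(0,2]$. The update of $\gamma_j$ uses a guess $p_j$ of the probability of this event. Their main result [5, Theorem 5.1] gives $\liminf_j\|\nabla f(x_j)\|=0$ almost surely, when the guesses do not exceed the true probabilities and stay away from $0$ and $1$, and the Jacobian models are bounded.

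Later work established $O(\epsilon^{-2})$ complexity bounds for line-search and trust-region methods with random models [6, 9, 14, 19], and for a rescaled Levenberg–Marquardt method [4]. Several of these papers also allow noisy function values, which we do not. We address three questions that, to our knowledge, this literature leaves open.

The first concerns noise that does not vanish. The hypotheses of [5] force $\gamma_j\to\infty$ and thus exclude Gaussian noise of fixed variance. That is the noise used in its experiments, where $\gamma_j$ is capped. Existing analyses of ratio tests ask for an error that is small relative to the gradient or to the step size [3, 4, 8, 9], or reach a neighborhood determined by the noise level [7, 19]. Exact convergence under fixed noise is known for other mechanisms, such as prescribed diminishing step sizes with unbiased estimates [10]. Direct search with sufficient decrease needs only an angle condition [13].

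We show that what matters for the method of [5] is the probability that the model gradient lies in the ball of center $\nabla f(x_j)/\eta_1$ and radius $\|\nabla f(x_j)\|/\eta_1$, where $\eta_1$ is the threshold of the ratio test. A condition on this probability, implied by the hypotheses of [5], gives $\nabla f(x_j)\to0$ almost surely (Theorem 5.1). The opposite condition makes the method stall with high probability when $\gamma_0$ is large (Theorem 5.2). The closest earlier results are the lim-type theorem of [3], which assumes vanishing errors, and the nonconvergence theory for direct search of Huang and Zhang [15].

The second question is whether the iterates converge. The Kurdyka–Łojasiewicz (KL) technique gives this for deterministic descent methods [1, 2] and for stochastic gradient schemes under conditions on the noise [12, 18]. Here, however, arbitrarily wrong models can produce accepted steps. Under the hypotheses of [5], we prove that bounded runs have finite length almost surely if $\alpha=2$ and $f$ is a KL function, or if $f$ has a Łojasiewicz exponent $\theta<\alpha/2$. The last inequality cannot be relaxed (Theorems 6.1 and 6.2).

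The third question is the speed of convergence. The complexity bounds cited above need the probability of accuracy to lie strictly above a threshold, whereas [5, Theorem 5.1] allows equality. We determine the worst case complexity for every margin, zero included (Theorems 7.1 and 7.2). For $\alpha=2$ and a fixed confidence level, the method of [5] has complexity of order $\epsilon^{-3}$ with a fixed positive margin and $\epsilon^{-6}$ with none. With the scaling of [4], the known order $\epsilon^{-2}$ becomes $\epsilon^{-4}$.

Sections 2 and 3 present the problem, the algorithm, and the conditions on the models. Section 4 treats inexact steps. Global convergence, convergence of the iterates, and complexity are studied in sections 5, 6, and 7. Section 8 applies the theory to persistent noise, and section 9 concludes. Two elementary lemmas are proved in the appendix. All norms are $\ell_2$-norms.

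## 2. The least squares problem.

We consider
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2,$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The following assumption, taken from [5], is in force throughout.

**Assumption 2.1.** The gradient $\nabla f$ is Lipschitz continuous with constant $\nu>0$ on $L(x_0)=\{x:f(x)\le f(x_0)\}$.

Since $L(x_0)$ need not be convex, we use the Taylor bounds in the following form, proved in the appendix.

**Lemma 2.1.** *Let $x\in L(x_0)$, $v=\nabla f(x)$, and $s\in\mathbb R^n$.*

(a) *If $-v^\top s-\nu\|s\|^2>0$, then $f(x)-f(x+s)\ge -v^\top s-\nu\|s\|^2$.*

(b) *If $f(x+s)<f(x)$, then $f(x)-f(x+s)\le -v^\top s+\nu\|s\|^2$.*

(c) *$\|v\|^2\le4\nu f(x_0)$.*

## 3. The method and its probabilistic gradient models.

Write $v_j=\nabla f(x_j)$. At iteration $j$, a random gradient model $g_j$ and a random Jacobian model $J_j$ define
$$m_j(x_j+s)-m_j(x_j)=g_j^\top s+\tfrac12s^\top(J_j^\top J_j+\sigma_jI)s,\qquad \sigma_j=\gamma_j^2\|g_j\|^\omega, \tag{1}$$
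where $\omega\in\{0,1\}$ is fixed. With $\omega=0$, the algorithm below is that of [5], with a wider range allowed for the guesses. With $\omega=1$ and $p_j=1/2$, it is the scheme of [4] run with exact function values.

**Algorithm 3.1.**

**Initialization.** Choose $\eta_1\in(0,1)$, $\eta_2>0$, $\lambda>1$, $\gamma_0\ge\gamma_{\min}>0$, and $x_0$.

**For** $j=0,1,2,\ldots$

1. Choose a guess $p_j\in(0,1]$, then draw $g_j$ and $J_j$.
2. Compute an approximate minimizer $s_j$ of (1), and set
$$\mathrm{pred}_j=m_j(x_j)-m_j(x_j+s_j),\qquad \rho_j=\frac{f(x_j)-f(x_j+s_j)}{\mathrm{pred}_j}.$$
If $g_j=0$, set $s_j=0$ and $\rho_j=0$.
3. Call the iteration *very successful* if $\rho_j\ge\eta_1$ and $\|g_j\|\ge\eta_2/\gamma_j^2$. Call it *successful* if it is very successful, or if $\omega=0$ and $\rho_j\ge\eta_1$.
4. Set $x_{j+1}=x_j+s_j$ if the iteration is successful, and $x_{j+1}=x_j$ otherwise. Set
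$$\gamma_{j+1}=\begin{cases}\max\{\lambda^{1-1/p_j}\gamma_j,\gamma_{\min}\}&\text{if it is very successful,}\\ \lambda\gamma_j&\text{otherwise.}\end{cases}$$

We use the same symbol for a random variable and its realizations. The $\sigma$-algebra $\mathcal F_j$ represents the history before model $j$ is drawn. Thus $x_j,\gamma_j,p_j$ are $\mathcal F_j$-measurable, and $g_j,J_j,s_j$ are $\mathcal F_{j+1}$-measurable.

The hypotheses of [5, Theorem 5.1] on the models are the case $\delta=0$ of the next assumption.

**Assumption 3.1.** There are constants $\alpha\in(0,2]$, $\kappa,\kappa_{eg}>0$, $0<p_{\min}\le p_{\max}<1$, and $\delta\ge0$ such that, for all $j$, one has $\|J_j\|\le\kappa$, $p_j\in[p_{\min},p_{\max}]$, and
$$P(S_j\mid\mathcal F_j)\ge(1+\delta)p_j,\qquad\text{where } S_j=\{\|g_j-v_j\|\le\kappa_{eg}/\gamma_j^\alpha\}.$$

To state our weaker condition, define for $v\ne0$ and $\tau\le1$
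$$\mathcal B_\tau(v)=\{g:\ 2v^\top g-\eta_1\|g\|^2\ge\tau\|v\|^2\}.$$
This is the closed ball of center $v/\eta_1$ and radius $\sqrt{1-\eta_1\tau}\,\|v\|/\eta_1$.

**Assumption 3.2 (at level $\epsilon_0\ge0$).** There are $\kappa,\pi_0>0$ with $P(\|J_j\|\le\kappa\mid\mathcal F_j)\ge\pi_0$ for all $j$. Moreover, for each $\epsilon>\epsilon_0$ there are constants $\tau,\pi\in(0,1]$, $b>0$, and $j_0$ such that the events $A_j=\{\|J_j\|\le\kappa,\ g_j\in\mathcal B_\tau(v_j)\}$ satisfy
$$P(A_j\mid\mathcal F_j)\ge\max\{\pi,p_j\}\quad\text{on }\{\|v_j\|\ge\epsilon,\ \gamma_j\ge b\},\qquad j\ge j_0 .$$

Under this assumption the errors need not be centered or tend to zero. The Jacobian models may be unbounded, and the guesses may approach $0$ or $1$.

Since $2v^\top g-\eta_1\|g\|^2\ge\|v\|^2-\|g-v\|^2$, we have
$$\|g-v\|\le\|v\|/2\quad\Longrightarrow\quad g\in\mathcal B_{3/4}(v). \tag{2}$$
Hence Assumption 3.1 implies Assumption 3.2 at level $0$, with $\tau=3/4$, $\pi=p_{\min}$, and $b=(2\kappa_{eg}/\epsilon)^{1/\alpha}$.

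## 4. Inexact solution of the subproblems.

The following requirement on the steps is also in force throughout.

**Assumption 4.1.** There are $\theta_d\in(0,1/2]$, $\theta_{in}\ge0$, and $\alpha\in(0,2]$ such that, whenever $g_j\neq0$,
$$\mathrm{pred}_j\ge\theta_d\max\left\{\frac{\|g_j\|^2}{\|J_j\|^2+\sigma_j},\ \sigma_j\|s_j\|^2\right\},\qquad \|\sigma_js_j+g_j\|\le\|J_j\|^2\|s_j\|+\frac{\theta_{in}}{\gamma_j^\alpha}\|g_j\|.$$

It holds for the three steps covered by [5, Theorem 5.1], as we verify in the appendix.

**Lemma 4.1.** *Assumption 4.1 holds for the Cauchy step and for any nonzero iterate of the conjugate gradient method started at zero, including the exact minimizer of (1). It also holds if $(J_j^\top J_j+\sigma_jI)s_j=-g_j+r_j$ with*
$$\|r_j\|\le\min\left\{\frac{\theta_{in}}{\gamma_j^\alpha},\sqrt{\frac{\beta_{in}\sigma_j}{\|J_j\|^2+\sigma_j}}\right\}\|g_j\|,\qquad\beta_{in}\in(0,1).$$

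We record some consequences. From $0<\mathrm{pred}_j\le-g_j^\top s_j-\sigma_j\|s_j\|^2/2$ we get
$$\mathrm{pred}_j\le-g_j^\top s_j,\qquad \|s_j\|\le2\|g_j\|/\sigma_j=2\|g_j\|^{1-\omega}/\gamma_j^2. \tag{3}$$
Every successful iteration has $\sigma_j\ge\sigma_{\min}:=\min\{\gamma_{\min}^2,\eta_2\}$. Put $\theta_\kappa=\theta_d/(1+\kappa^2/\sigma_{\min})$. If $\sigma_j\ge\sigma_{\min}$ and $\|J_j\|\le\kappa$, then
$$\mathrm{pred}_j\ge\theta_\kappa\|g_j\|^{2-\omega}/\gamma_j^2,\qquad \mathrm{pred}_j\ge\theta_\kappa\|g_j\|\|s_j\|. \tag{4}$$
The second bound comes from the geometric mean of the two terms in the maximum of Assumption 4.1.

Let $\Delta_j=f(x_j)-f(x_{j+1})\ge 0$ and $d_j=\|x_{j+1}-x_j\|$. Then $\sum_j\Delta_j\le f(x_0)$, and (4) gives
$$\Delta_j\ge\eta_1\theta_\kappa\eta_2^{2-\omega}\gamma_j^{-(6-2\omega)}\quad\text{if iteration $j$ is very successful and }\|J_j\|\le\kappa. \tag{5}$$

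Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters of the algorithm, on $f(x_0)$, and on the constants in the hypotheses other than $\delta$.

## 5. Global convergence to first order critical points.

We first bound the accepted steps, whatever the quality of the models. The constants in the next two lemmas do not depend on $\gamma_0$.

**Lemma 5.1.** *Every realization satisfies $\sum_jd_j^2\le C$ and $d_j\le C/\gamma_j^2$. Moreover, $d_j\le C\|v_j\|^{1-\omega}/\gamma_j^2$ when $\gamma_j\ge\hat\gamma:=\sqrt{2\nu/(\eta_1\theta_d)}$.*

*Proof.* At a successful iteration, $\Delta_j\ge\eta_1\theta_d\sigma_jd_j^2$ and $\sigma_j\ge\sigma_{\min}$. This gives the first bound. For $\omega=1$, the other two follow from (3).

For $\omega=0$, Lemma 2.1(b) gives $\eta_1\theta_d\gamma_j^2d_j^2\le\|v_j\|d_j+\nu d_j^2$, and the third bound follows. The second is a consequence of the third and Lemma 2.1(c) if $\gamma_j\ge\hat\gamma$, and of the first otherwise. ∎

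The next lemma identifies the models that pass the ratio test when $\gamma_j$ is large.

**Lemma 5.2.** *For $\tau\in(0,1]$ and $\kappa>0$ there are $K=K(\tau,\kappa)\ge1$ and $c>0$ with the following property. Suppose that $\|J_j\|\le\kappa$, $\gamma_j\ge K$, and $\gamma_j^2\|v_j\|\ge K$.*

(a) *If $g_j\in\mathcal B_\tau(v_j)$, then the iteration is very successful and $\Delta_j\ge c\|v_j\|^{2-\omega}/\gamma_j^2$.*

(b) *If $g_j\notin\mathcal B_{-\tau}(v_j)$, then the iteration is unsuccessful.*

*Proof.* We drop the index $j$. In case (a), $\tau\|v\|/2\le\|g\|\le2\|v\|/\eta_1$. In case (b), $\eta_1\|g\|^2+2\|v\|\|g\|>\tau\|v\|^2$. Thus $\|g\|\ge\tau\|v\|/3$ in both cases, and so $\gamma^2\|g\|\ge\tau K/3$ and $\sigma\ge\tau K/3$.

Let $o(1)$ denote terms that tend to zero uniformly as $K\to\infty$. By Assumption 4.1 and (3),
$$s=-(g+e)/\sigma,\qquad\|e\|\le(2\kappa^2/\sigma+\theta_{in}\gamma^{-\alpha})\|g\|=o(1)\|g\|.$$
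It follows that $\mathrm{pred}=(1+o(1))\|g\|^2/(2\sigma)$. Using $\|v\|\le3\|g\|/\tau$, we obtain
$$-v^\top s\pm\nu\|s\|^2-\eta_1\,\mathrm{pred}=(\chi+o(1))\frac{\|g\|^2}{2\sigma},\qquad \chi=\frac{2v^\top g}{\|g\|^2}-\eta_1. \tag{6}$$

In case (a), $\chi\ge\tau\eta_1^2/4$. For large $K$, the quantity (6) is positive, and Lemma 2.1(a) gives $\rho\ge\eta_1$. Taking also $K\ge3\eta_2/\tau$ makes the iteration very successful. The bound on the decrease follows from (4).

In case (b), $\chi\le-\tau\eta_1^2/16$ if $\|g\|\le4\|v\|/\eta_1$, and $\chi\le-\eta_1/2$ otherwise. For large $K$, the quantity (6) is negative, so $\rho\ge\eta_1$ would contradict Lemma 2.1(b). ∎

We will use Lévy's extension of the Borel–Cantelli lemma. It follows by applying [11, Theorem 5.3.1] to the martingale $\sum_j(Z_j-E[Z_j\mid\mathcal F_j])$.

**Lemma 5.3.** *Let $Z_j\ge0$ be uniformly bounded and $\mathcal F_{j+1}$-measurable. Almost surely, $\sum_jZ_j<\infty$ if and only if $\sum_jE[Z_j\mid\mathcal F_j]<\infty$.*

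Under Assumption 3.2, one can no longer start from the property $\gamma_j\to\infty$ on which [5] relies. Step 2 of the next proof replaces it. Steps 1 and 4 adapt [3, section 4.2].

**Theorem 5.1.** *Let Assumptions 2.1 and 4.1 hold, and let Assumption 3.2 hold at level $\epsilon_0$. Then, almost surely,*
$$\limsup_{j\to\infty}\|\nabla f(x_j)\|\le\epsilon_0 .$$
*In particular, $\nabla f(x_j)\to0$ almost surely if $\epsilon_0=0$, as is the case under Assumption 3.1.*

*Proof. Step 1: large values of $\gamma_j$.* Given $\epsilon>\epsilon_0$, take $\tau,\pi,b,j_0$ from Assumption 3.2 and $K$ from Lemma 5.2. Set
$$b_\epsilon=\max\{b,\ K,\ \sqrt{K/\epsilon},\ \gamma_{\min}\lambda^{1/\pi}\},$$
and let $I_j$ be the indicator of $\{j\ge j_0,\ \|v_j\|\ge\epsilon,\ \gamma_j\ge b_\epsilon\}$. Lemma 5.2(a) gives
$$\sum_jI_j1_{A_j}\gamma_j^{-2}\le f(x_0)/(c\epsilon^{2-\omega}).$$
Since $P(A_j\mid\mathcal F_j)\ge\pi$ when $I_j=1$, Lemma 5.3 yields $\sum_jI_j\gamma_j^{-2}<\infty$ almost surely.

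*Step 2: bounded values of $\gamma_j$.* For integers $i\ge0$, let $\Lambda_i=[\gamma_{\min}\lambda^i,\gamma_{\min}\lambda^{i+1})$. Denote by $\mathrm{Fin}(\epsilon,i)$ the statement that, almost surely, only finitely many of the events
$$E_j=\{\|v_j\|\ge\epsilon,\ \gamma_j\in\Lambda_i\}$$
occur. We claim that $\mathrm{Fin}(\epsilon',i+1)$ implies $\mathrm{Fin}(\epsilon,i)$ whenever $\epsilon'<\epsilon$.

Consider the iterations at which $E_j$ occurs and $\|J_j\|\le\kappa$. By (5), finitely many of them are very successful. The others have $\gamma_{j+1}\in\Lambda_{i+1}$. For large $j$ they also have $\|v_{j+1}\|\ge\epsilon-\nu d_j\ge\epsilon'$, because $d_j\to0$. By $\mathrm{Fin}(\epsilon',i+1)$, these too are finite in number. Lemma 5.3 now gives $\pi_0\sum_j1_{E_j}<\infty$ almost surely, which proves the claim.

Given $\epsilon>\epsilon_0$ and $i$, choose $\epsilon'\in(\epsilon_0,\epsilon)$ and $N\ge1$ with $\gamma_{\min}\lambda^{i+N}\ge b_{\epsilon'}$. Step 1 gives $\mathrm{Fin}(\epsilon',i+N)$. Applying the claim $N$ times, with tolerances increasing from $\epsilon'$ to $\epsilon$, gives $\mathrm{Fin}(\epsilon,i)$. Combining this with Step 1, we obtain for each $\epsilon>\epsilon_0$
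$$\sum_{j:\ \|v_j\|\ge\epsilon}\gamma_j^{-2}<\infty\quad\text{almost surely.} \tag{7}$$

*Step 3: $\|v_j\|<\epsilon$ infinitely often.* Let $\ell_j=\log_\lambda(\gamma_j/\gamma_{\min})\in[0,\ell_0+j]$. If $I_j=1$, then $\ell_j\ge1/\pi$, and Lemma 5.2(a) gives
$$\ell_{j+1}\le\ell_j+1-\frac{1_{A_j}}{\max\{\pi,p_j\}}.$$
For $k\ge j_0$, let $T_k$ be the first $j\ge k$ with $I_j=0$. By Assumption 3.2, $(\ell_{\min\{j,T_k\}})_{j\ge k}$ is a nonnegative supermartingale. It therefore has a finite limit almost surely.

Suppose that $\|v_j\|\ge\epsilon$ for all large $j$. Then (7) gives $\ell_j\to\infty$, and hence $T_k=\infty$ for some $k$. By the preceding paragraph, this event has probability zero.

*Step 4: the whole sequence.* If $\|v_k\|\ge\epsilon$, compare $v_k$ with the first later gradient of norm less than $\epsilon$. By Lemma 5.1,
$$\|v_k\|\le\epsilon+C\nu\sum_{j\ge k:\ \|v_j\|\ge\epsilon}\gamma_j^{-2}.$$
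The sum tends to zero by (7). It remains to let $\epsilon$ decrease to $\epsilon_0$ along a sequence. ∎

We now show that the balls in Assumption 3.2 cannot be enlarged, nor the probability lowered, by any fixed amount. As in [15], the proof bounds the distance traveled by a random series.

**Theorem 5.2.** *Let Assumptions 2.1 and 4.1 hold, with $\|J_j\|\le\kappa$ and $p_j\ge p$ for all $j$. Let $U$ be an open ball centered at $x_0$ with $\inf_U\|\nabla f\|>0$. Suppose that, for some $\tau\in(0,1]$ and $0\le q<p$,*
$$P(g_j\in\mathcal B_{-\tau}(v_j)\mid\mathcal F_j)\le q\quad\text{on }\{x_j\in U\}.$$
*Then $P(x_j\in U\text{ for all }j)\ge1-C\gamma_0^{-t}$, where $C,t>0$ do not depend on $\gamma_0$.*

*Proof.* Choose $b$ so that Lemma 5.2 applies whenever $x_j\in U$ and $\gamma_j\ge b$. Let $T$ be the first $j$ at which one of these two conditions fails. On $\{j<T\}$, Lemma 5.2(b) gives, for $t>0$,
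$$E[\gamma_{j+1}^{-t}\mid\mathcal F_j]\le r(t)\gamma_j^{-t},\qquad r(t)=\lambda^{-t}(1-q+q\lambda^{t/p}).$$
Since $r(0)=1$ and $r'(0)=(q/p-1)\ln\lambda<0$, we may fix $t\in(0,2]$ with $r(t)<1$. Then $Z=\sum_{j\le T}\gamma_j^{-t}$ satisfies $E[Z]\le\gamma_0^{-t}/(1-r(t))$.

If $T<\infty$, then either $Z\ge b^{-t}$, or the radius of $U$ is at most $C\sum_{j<T}\gamma_j^{-2}\le CZ^{2/t}$. In both cases $Z$ is at least a positive constant independent of $\gamma_0$. Markov's inequality completes the proof. ∎

## 6. Convergence of the iterates.

In this section and the next we work under Assumption 3.1. For $t\in(0,1]$, define
$$b(t)=K_0t^{-1/\alpha},\qquad K_0=\max\{K(3/4,\kappa),\ (2\kappa_{eg})^{1/\alpha},\ \hat\gamma,\ \gamma_0,\ \gamma_{\min}\lambda^{1/p_{\min}}\}.$$
Let $\mathcal V$ be the set of very successful iterations. Part (b) below uses a summation argument from [13, 14].

**Lemma 6.1.** *Under Assumption 3.1, every realization has the following properties.*

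(a) *If $0<t\le\min\{1,\|v_j\|\}$, $\gamma_j\ge b(t)$, and $S_j$ occurs, then $\Delta_j\ge c\|v_j\|^{2-\omega}/\gamma_j^2$ and $\gamma_{j+1}=\lambda^{1-1/p_j}\gamma_j$.*

(b) *For each $q>0$ there is $C_q$ such that, for all $i<k$,*
$$\sum_{j=i}^{k-1}\gamma_j^{-q}\le C_q\Big(\gamma_i^{-q}+\sum_{j\in\mathcal V,\ i\le j<k}\gamma_j^{-q}\Big).$$

(c) *$\sum_j\gamma_j^{-(6-2\omega)}\le C$. In particular, $\gamma_j\to\infty$.*

*Proof.* In (a), we have $\|g_j-v_j\|\le t/2$ and $\gamma_j^2\|v_j\|\ge K_0^2t^{1-2/\alpha}\ge K_0$. Thus (2) and Lemma 5.2(a) apply. The choice of $K_0$ makes the bound $\gamma_{\min}$ inactive.

For (b), sum the inequalities
$$\gamma_{j+1}^{-q}\le\lambda^{-q}\gamma_j^{-q}+\lambda^{q/p_{\min}}\gamma_j^{-q}1_{\{j\in\mathcal V\}}$$
over $i\le j<k$ and use $\lambda^{-q}<1$. Part (c) follows from (b) and (5). ∎

### 6.1. Finite length.

Let $a\ge1$. We say that $f$ has the *KL property of order $a$* if every $\bar x\in L(x_0)$ has a neighborhood on which
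$$\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|^a\ge1\quad\text{whenever }f(x)>f(\bar x).$$
Here $\varphi:[0,\infty)\to[0,\infty)$ may depend on $\bar x$. It is continuous, concave, increasing, and continuously differentiable on $(0,\infty)$, with $\varphi(0)=0$.

Order $1$ is the usual KL property, which holds when $F$ is real analytic or semialgebraic [2, 17]. We say that $f$ has *Łojasiewicz exponent* $\theta\in(0,1)$ if, near each $\bar x$, $(f(x)-f(\bar x))^\theta$ is at most a constant times $\|\nabla f(x)\|$ whenever $f(x)>f(\bar x)$. In that case $f$ has the KL property of every order $a<1/\theta$, with $\varphi(t)$ a multiple of $t^{1-a\theta}$.

A ball is called rational if it is open and has rational center and radius. The next lemma is the classical step of [1, 2].

**Lemma 6.2.** *Let $f$ have the KL property of order $a$. Consider a realization with infinitely many successful iterations and a limit point $\bar x$. For every sufficiently small rational ball $U\ni\bar x$, one has $v_j\ne0$ whenever $x_j\in U$, and*
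$$\sum_{j:\ x_j\in U}\Delta_j/\|v_j\|^a<\infty .$$

*Proof.* The values $f(x_j)$ decrease to $f(\bar x)$ without reaching it. For $x_j\in U$, the KL inequality gives $v_j\ne0$. By concavity,
$$\Delta_j/\|v_j\|^a\le\varphi(f(x_j)-f(\bar x))-\varphi(f(x_{j+1})-f(\bar x)).$$
The right-hand sides are nonnegative for all $j$, and their sum telescopes. ∎

**Theorem 6.1.** *Let Assumptions 2.1, 3.1, and 4.1 hold, and let $f$ have the KL property of order $2/\alpha$. Almost surely, either $\|x_j\|\to\infty$, or $\sum_j\|x_{j+1}-x_j\|<\infty$ and $x_j$ converges to a stationary point.*

*This applies to every KL function when $\alpha=2$, and to every function with Łojasiewicz exponent $\theta<\alpha/2$.*

*Proof.* Call iteration $j$ *regular* if $0<\|v_j\|\le1$ and $\gamma_j\ge b(\|v_j\|)$. For a rational ball $U$, let $w_j^U=\|v_j\|^{1-\omega}/\gamma_j^2$ if $j$ is regular and $x_j\in U$, and let $w_j^U=0$ otherwise. These variables are bounded and $\mathcal F_j$-measurable. By Lemma 5.3, almost surely and for all rational $U$ at once,
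$$\sum_jw_j^U1_{S_j}<\infty\quad\Longrightarrow\quad\sum_jw_j^U<\infty. \tag{8}$$

Fix a realization that satisfies (8) and $v_j\to0$ and has a limit point $\bar x$. This point is stationary. We may assume that there are infinitely many successful iterations. Take $U$ from Lemma 6.2 with $a=2/\alpha$, small enough that $\|\nabla f\|\le1$ on $U$. We first prove that
$$\sum_{j\in\mathcal V:\ x_j\in U}d_j<\infty. \tag{9}$$

For $x_j\in U$, Lemma 6.1(a) gives
$$w_j^U1_{S_j}\le C\Delta_j/\|v_j\|\le C\Delta_j/\|v_j\|^{2/\alpha}.$$
Hence $\sum_jw_j^U<\infty$ by (8). By Lemma 5.1, the regular iterations in $U$ satisfy $d_j\le Cw_j^U$, so their steps are summable.

A very successful iteration in $U$ that is not regular satisfies $\|g_j\|\ge\eta_2/\gamma_j^2\ge c\|v_j\|^{2/\alpha}$. By (4), $d_j\le C\Delta_j/\|v_j\|^{2/\alpha}$, and these steps are summable too. This proves (9).

Successful iterations outside $\mathcal V$ occur only for $\omega=0$. By (3), they satisfy $d_j\le2\eta_2\gamma_j^{-4}$. On the other hand, for $\omega=0$ and $j\in\mathcal V$, (3) and (4) give
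$$d_j\ge\mathrm{pred}_j/\|g_j\|\ge\theta_\kappa\eta_2\gamma_j^{-4}.$$
Using Lemma 6.1(b) with $q=4$, we conclude for both values of $\omega$ that
$$x_i,\dots,x_{k-1}\in U\quad\Longrightarrow\quad\sum_{j=i}^{k-1}d_j\le C\Big(\gamma_i^{-4}+\sum_{j\in\mathcal V,\ j\ge i,\ x_j\in U}d_j\Big).$$

The right-hand side tends to zero as $i\to\infty$. Let $U$ contain the ball of center $\bar x$ and radius $2R$. Choose $i$ so that both this right-hand side and $\|x_i-\bar x\|$ are less than $R$. By induction, $x_k\in U$ for all $k\ge i$, and therefore $\sum_{j\ge i}d_j\le R$. ∎

### 6.2. Sharpness of the condition $\alpha>2\theta$.

Our examples here and in section 7 use $n=2$, $J_j=0$, and the exact steps $s_j=-g_j/\sigma_j$. They have $\nu\le\sigma_{\min}/2$ and use three kinds of gradient models:

- the *exact* model $g_j=v_j$;
- the *reversed* model $g_j=-v_j$;
- a *short* model, defined by $\|g_j\|=\eta_2/\gamma_j^2$ and $v_j^\top g_j=\|g_j\|^2$.

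Suppose that $\|v_j\|\ge\eta_2/\gamma_j^2$. Then short models exist, and both exact and short models satisfy $\sigma_j\ge\sigma_{\min}$ and
$$-v_j^\top s_j=\|g_j\|^2/\sigma_j,\qquad \nu\|s_j\|^2\le\|g_j\|^2/(2\sigma_j)=\mathrm{pred}_j.$$
By Lemma 2.1, the iteration is very successful and
$$\Delta_j\le\tfrac32\|g_j\|d_j=\tfrac32\|g_j\|^{2-\omega}/\gamma_j^2. \tag{10}$$
All three models have error at most $2\|v_j\|$. We set $\bar\kappa=4(\lambda\sqrt{\eta_2})^\alpha$.

**Theorem 6.2.** *Let $\theta\in[1/2,1)$, $0<\alpha\le2\theta$, and $\kappa_{eg}\ge\bar\kappa$. Fix any parameters of the algorithm and any guesses in $[p_{\min},p_{\max}]$. There are a problem with compact level sets and Łojasiewicz exponent $\theta$, a starting point, and models satisfying Assumptions 2.1, 3.1, and 4.1 with every $S_j$ occurring, such that every point of the unit circle is a limit point of $(x_j)$.*

*Proof.* Let
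$$u=\|x\|^2-1,\qquad \mu=\frac1{2(1-\theta)}\ge1,\qquad F(x)=c_F\operatorname{sign}(u)|u|^\mu,\qquad x_0=(\sqrt2,0).$$
Then $f=c_F^2|u|^{2\mu}/2$ is twice continuously differentiable, and $\|\nabla f(x)\|=2\mu c_F^2|u|^{2\mu-1}\|x\|$. The stationary points are the origin, which is a local maximizer, and the points of the unit circle. Hence $f$ has Łojasiewicz exponent $1-1/(2\mu)=\theta$.

Put $\bar b(x)=\sqrt{\eta_2}\,\|\nabla f(x)\|^{-1/\alpha}$. Choose $c_F>0$ so small that $\|\nabla f\|\le1$ on $L(x_0)$ and
$$\nu\le\sigma_{\min}/2,\qquad 16\mu c_F^2\le\sigma_{\min},\qquad\gamma_0<\lambda\bar b(x_0).$$
Use the reversed model if $\gamma_j<\bar b(x_j)$. Otherwise $\eta_2/\gamma_j^2\le\|v_j\|^{2/\alpha}\le\|v_j\|$, and we use the short model whose step turns counterclockwise.

We show by induction that $0<u_j\le1$ and $\gamma_j<\lambda\bar b(x_j)$. The step of a reversed model points outward and is rejected, which preserves both properties. The step of a short model decreases $f$ and satisfies
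$$u_{j+1}\ge u_j-2\|x_j\|\|v_j\|/\sigma_{\min}\ge u_j(1-8\mu c_F^2/\sigma_{\min})\ge u_j/2 .$$
Thus $0<u_{j+1}<u_j$, so $\bar b$ increases, while $\gamma_{j+1}\le\gamma_j$. This completes the induction. It follows that
$$\|g_j-v_j\|\le2\|v_j\|=2(\sqrt{\eta_2}/\bar b(x_j))^\alpha\le\bar\kappa/\gamma_j^\alpha,$$
so every model is accurate.

By Theorem 5.1, $v_j\to0$. The positive numbers $f(x_j)$ therefore tend to zero, which forces $\sum_j\Delta_j/f(x_j)=\infty$. Since $2\theta\ge\alpha$, short models satisfy $\|g_j\|\le\|v_j\|^{2/\alpha}\le Cf(x_j)$. By (10), $\sum_jd_j=\infty$.

For short models, the cosine of the angle between $s_j$ and $x_j$ has absolute value $\|g_j\|/\|v_j\|\le\|v_j\|^{2/\alpha-1}$. This tends to zero because $\alpha<2$. Since $\|x_j\|\to1$ and $d_j\to0$, the polar angle of $x_j$ increases by $(1+o(1))d_j$ at iteration $j$. It thus tends to infinity with increments tending to zero, and the conclusion follows. ∎

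When $\mu$ is an integer, the polynomial residual $c_Fu^\mu$ gives the same $f$. Consequently, $\alpha=2$ is the only exponent in $(0,2]$ that guarantees convergence of bounded runs on all polynomial least squares problems.

## 7. Worst case complexity.

For $\epsilon\in(0,1]$, let $T_\epsilon$ be the first $j$ with $\|v_j\|<\epsilon$, and define
$$N_1=\epsilon^{-(6-2\omega)/\alpha},\qquad N_2=\epsilon^{-(2-\omega+2/\alpha)} .$$

### 7.1. An upper bound.

We restrict the submartingale of [5] to the iterations with large $\gamma_j$ and show that it is then bounded above by a deterministic constant. A $k^{-1/2}$ tail estimate, of a type classical for hitting times [16, Chapter 17], handles the case without drift.

**Theorem 7.1.** *Let Assumptions 2.1, 3.1, and 4.1 hold. There is $C$, independent of $\epsilon$, $k$, and $\delta$, such that for all integers $k\ge1$*
$$P(T_\epsilon>CN_1+k)\le\frac{CN_2}{\sqrt k+\delta k}.$$
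*If $\delta>0$, then also $E[T_\epsilon]\le C(N_1+N_2/\delta)$.*

*Proof.* Let $b=b(\epsilon)$. By Lemma 6.1(c), the number of iterations with $\gamma_j<b$ is at most $Cb^{6-2\omega}\le CN_1$.

To count the others, let $I_j$ be the indicator of $\{j<T_\epsilon,\ \gamma_j\ge b\}$. Define
$$\zeta_j=\frac{1_{S_j}}{p_j}-1,\qquad H_l=\sum_{j<l}I_j,\qquad Y_l=\sum_{j<l}I_j\zeta_j,\qquad \ell_j=\log_\lambda(\gamma_j/b).$$
Then $T_\epsilon\le CN_1+H_\infty$. By Lemma 6.1(a), $\zeta_j\le\ell_j-\ell_{j+1}$ whenever $I_j=1$.

Split $\{j<l:I_j=1\}$ into maximal blocks $\{i,\dots,i'\}$ of consecutive indices. Each block has $\ell_i<1$, because either $i=0$ and $\gamma_0\le b$, or $\gamma_{i-1}<b$. It also has $\ell_{i'}\ge0$. Hence
$$\sum_{j=i}^{i'}\zeta_j\le\ell_i-\ell_{i'}+\zeta_{i'}\le1+\zeta_{i'}\le 1_{S_{i'}}/p_{\min}.$$
Thus a block can contribute a positive amount only if it ends with an accurate model.

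Every block except possibly the last has $\gamma_{i'+1}<b$, and so $\gamma_{i'}<b\lambda^{1/p_{\min}}$. If such a block ends with an accurate model, Lemma 6.1(a) gives $\Delta_{i'}\ge c/N_2$. There are therefore at most $CN_2$ blocks of this kind, and
$$Y_l\le A:=CN_2\quad\text{for all $l$ and all realizations.} \tag{11}$$

Since $E[\zeta_j\mid\mathcal F_j]\ge\delta$, (11) gives $\delta E[H_\infty]\le A$. For $\delta>0$, this proves the bound in expectation and shows that $P(H_\infty\ge k)\le A/(\delta k)$.

Now let $\delta\ge0$ be arbitrary. We have $\zeta_j\ge-1$ and $|\zeta_j|\ge z:=\min\{1,1/p_{\max}-1\}$. Put $t=k^{-1/2}$ and $r=1+t^2z^2/3$. The inequality $e^y\ge1+y+y^2/3$, valid for $y\ge-1$, gives $E[e^{t\zeta_j}\mid\mathcal F_j]\ge r$. Hence $e^{tY_l}r^{-H_l}$ is a submartingale starting at $1$.

By (11), $E[r^{-H_\infty}]\ge e^{-tA}\ge1-tA$. Since $r^k\ge1+z^2/3$,
$$P(H_\infty\ge k)\le\frac{E[1-r^{-H_\infty}]}{1-r^{-k}}\le\Big(1+\frac3{z^2}\Big)\frac A{\sqrt k}.$$
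Taking the smaller of the two tail bounds proves the theorem. ∎

### 7.2. A matching lower bound.

Both terms are needed, even for a linear residual.

**Theorem 7.2.** *Fix the parameters of the algorithm, $\alpha\in(0,2]$, $\kappa_{eg}\ge\bar\kappa$, and $p_j\equiv p\in(0,1)$. There are $c,C,\bar\epsilon>0$ such that the following holds for all $0<\epsilon\le\bar\epsilon$ and $\delta\in[0,1/p-1]$. For the problem $F(x)=1+2\epsilon x^{(1)}$ on $\mathbb R^2$, with $x_0=0$, there are models satisfying Assumptions 3.1 and 4.1 for which*

(a) *$T_\epsilon\ge cN_1$,*

*and other such models for which*

(b) *$P(T_\epsilon\le k)\le C(\sqrt k+\delta k)/N_2$ for all $k\ge1$.*

*Proof.* Let $b=\sqrt{\eta_2}\,\epsilon^{-1/\alpha}$. Choose $\bar\epsilon\le1/2$ so that $\nu=4\epsilon^2\le\sigma_{\min}/2$ and $b>\max\{\gamma_0,\gamma_{\min}\lambda^{1/p}\}$.

For $j<T_\epsilon$ we have $\epsilon\le\|v_j\|\le2\epsilon$, and $\gamma_j\ge b$ implies $\eta_2/\gamma_j^2\le\|v_j\|$. Reaching $T_\epsilon$ requires a total decrease of at least $3/8$. Reversed models are rejected because $f$ is convex. All three models are accurate when $\gamma_j<\lambda b$, since then $4\epsilon\le\bar\kappa/\gamma_j^\alpha$. From iteration $T_\epsilon$ on, we use exact models.

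(a) Use the reversed model if $\gamma_j<b$ and a short model otherwise. Then $\gamma_j<\lambda b$ up to $T_\epsilon$, so all models are accurate. By (10), $\Delta_j\le Cb^{-(6-2\omega)}\le C/N_1$ for $j<T_\epsilon$, which proves (a).

(b) Let $B_j$ be independent Bernoulli variables with mean $(1+\delta)p$. Use the exact model if $\gamma_j\ge b$ and $B_j=1$, and the reversed model otherwise. Then Assumption 3.1 holds. Up to $T_\epsilon$, the sequence $\log_\lambda(\gamma_j/b)$ coincides with the chain
$$\ell_0=\log_\lambda(\gamma_0/b),\qquad \ell_{j+1}=\ell_j+1-1_{\{\ell_j\ge0\}}B_j/p .$$
By (10), $T_\epsilon\le k$ implies
$$R_k:=\sum_{j<k}\lambda^{-2\ell_j}1_{\{\ell_j\ge0\}}\ge cN_2 .$$
By Markov's inequality, it suffices to prove that $E[R_k]\le C(\sqrt k+\delta k)$.

The initial climb of the chain to $[0,1)$ is deterministic and contributes nothing to $R_k$. We may thus assume that $\ell_0\in[0,1)$, and then $\ell_j\ge-1/p$ for all $j$. With $c_1=2\lambda^{2/p}\ln\lambda$, the function $V(\ell)=\lambda^{-2\ell}+c_1\ell$ is nondecreasing on $[-1/p,\infty)$. Considering the two signs of $\ell_j$ separately, we get
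$$E[V(\ell_{j+1})-V(\ell_j)\mid\ell_j]\ge c_2\lambda^{-2\ell_j}1_{\{\ell_j\ge0\}}-c_1\delta,$$
where $c_2=\lambda^{-2}(1-p+p\lambda^{2/p})-1$ is positive by strict convexity. Summing and using $V(\ell_0)\ge0$ gives
$$c_2E[R_k]\le\lambda^{2/p}+c_1E[\ell_k^+]+c_1\delta k .$$

The increments of the chain are at most $1/p$ in absolute value, and they have nonpositive mean when $\ell_j\ge0$. Therefore $E[(\ell_{j+1}^+)^2]\le E[(\ell_j^+)^2]+p^{-2}$. Hence $E[\ell_k^+]\le\sqrt{1+k/p^2}$, which completes the proof. ∎

These examples have $f(x_0)=1/2$ and $\nu\le1$, so the constant of Theorem 7.1 is uniform over them. For the parameters in Theorem 7.2, the worst case median of $T_\epsilon$ therefore has exact order
$$N_1+\min\{N_2/\delta,\ N_2^2\},$$
with $N_2/0=\infty$. The same is true of any other fixed quantile. Table 1 shows the two extreme regimes.

**Table 1.** *Worst case order of $T_\epsilon$ at a fixed confidence level.*

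| | fixed $\delta>0$ | $\delta=0$ |
|---|---|---|
| $\omega=0$ | $\epsilon^{-6/\alpha}$ | $\epsilon^{-\max\{6/\alpha,\ 4+4/\alpha\}}$ |
| $\omega=1$ | $\epsilon^{-4/\alpha}$ | $\epsilon^{-2-4/\alpha}$ |

## 8. Application to persistent noise.

We now write $g_j=v_j+\xi_j$ and drop Assumption 3.1. Assumptions 2.1 and 4.1 remain in force.

### 8.1. General noise.

**Corollary 8.1.**

(a) *Suppose that, for some $\kappa$ and every $r>0$, there is $\pi(r)>0$ such that*
$$P(\|\xi_j\|\le r,\ \|J_j\|\le\kappa\mid\mathcal F_j)\ge\pi(r)\quad\text{for all }j.$$
*If $(p_j)$ is a deterministic sequence tending to zero, then $\nabla f(x_j)\to0$ almost surely.*

(b) *Suppose that, for all $j$, $\|J_j\|\le\kappa$, $p_j\le p$, the law of $\xi_j$ given $\mathcal F_j$ is symmetric about zero, and $P(\|\xi_j\|\le R\mid\mathcal F_j)\ge2p$. Then, almost surely,*
$$\limsup_j\|\nabla f(x_j)\|\le R\sqrt{\eta_1/(2-\eta_1)}.$$

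*Proof.* (a) By (2), Assumption 3.2 holds at level $0$ with $\tau=3/4$ and $\pi=\pi(\epsilon/2)$. One takes $j_0$ so large that $p_j\le\pi$ for $j\ge j_0$.

(b) We have
$$2v_j^\top g_j-\eta_1\|g_j\|^2=(2-\eta_1)\|v_j\|^2+2(1-\eta_1)v_j^\top\xi_j-\eta_1\|\xi_j\|^2 .$$
The event $\{\|\xi_j\|\le R,\ v_j^\top\xi_j\ge0\}$ has conditional probability at least $p$. Assumption 3.2 thus holds at the stated level, with $\pi=p$ and $\tau=\min\{1,2-\eta_1-\eta_1R^2/\epsilon^2\}$.

In both cases Theorem 5.1 gives the conclusion. ∎

When the Jacobian models are bounded, part (a) covers all centered Gaussian errors with uniformly bounded covariances. The gradient error derived in [5, section 7.5] for an ensemble of fixed size has this form.

### 8.2. Gaussian noise.

Finally, consider the model of [5, section 6.1]. Given $\mathcal F_j$, the error $\xi_j$ has the law of $\xi\sim N(0,\varsigma^2I)$, with $\varsigma>0$ fixed. For a unit vector $e$, put
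$$D_\tau=\mathcal B_\tau(e)-e,\qquad Q(t)=P(\xi\in tD_0).$$
For $\tau\le1$, the ball $D_\tau$ contains the origin in its interior. Hence $Q$ increases continuously and strictly from $0$ to $1$.

**Theorem 8.1.** *Let Assumptions 2.1 and 4.1 hold, with $\|J_j\|\le\kappa$ for all $j$ and the Gaussian noise above.*

(a) *If $(p_j)$ is deterministic and tends to zero, then $\nabla f(x_j)\to0$ almost surely.*

(b) *If $p_j\equiv p\in(0,1)$, then $\limsup_j\|\nabla f(x_j)\|\le\epsilon_*:=Q^{-1}(p)$ almost surely. This level is exact: if $0<\|\nabla f(x_0)\|<\epsilon_*$, the probability that the iterates never leave a given neighborhood of $x_0$ tends to one as $\gamma_0\to\infty$.*

(c) *If $f$ has the KL property of order $1$, then, for any guesses, almost surely either $\|x_j\|\to\infty$ or $\sum_j\|x_{j+1}-x_j\|<\infty$.*

*Proof.* Part (a) is a case of Corollary 8.1(a).

(b) By rotation invariance, $P(g_j\in\mathcal B_\tau(v_j)\mid\mathcal F_j)$ equals $P(\xi\in tD_\tau)$ evaluated at $t=\|v_j\|$. This quantity is nondecreasing in $t$ and continuous in $\tau$.

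For $\epsilon>\epsilon_*$ and small $\tau>0$, we have $P(\xi\in\epsilon D_\tau)\ge p$, so Theorem 5.1 applies at level $\epsilon_*$. For $\|v_0\|<\epsilon<\epsilon_*$ and small $\tau>0$, we have $P(\xi\in\epsilon D_{-\tau})<p$, so Theorem 5.2 applies on every small ball around $x_0$.

(c) Let $\beta=\theta_\kappa/4$, and fix $t\in(0,1]$ with $1/(2t)-\nu/(\theta_d\sigma_{\min})\ge1$. Define the events
$$G_j^0=\{\|g_j\|\le\beta t\|v_j\|\},\qquad G_j^1=\{\|g_j-tv_j\|\le\beta t\|v_j\|\}.$$
For $v_j\ne0$, reflection in the hyperplane bisecting $0$ and $tv_j$ maps the first ball onto the second and brings each of its points closer to $v_j$. Hence
$$P(G_j^0\mid\mathcal F_j)\le P(G_j^1\mid\mathcal F_j).$$

Call $j$ *active* if $v_j\ne0$ and, in the case $\omega=1$, also $\beta t\gamma_j^2\|v_j\|\ge\eta_2$. Suppose that $j$ is active and $G_j^1$ occurs. Then $\|g_j\|\ge t\|v_j\|/2$, and for $\omega=1$ this gives $\|g_j\|\ge\eta_2/\gamma_j^2$. Thus $\sigma_j\ge\sigma_{\min}$ and $\|g_j-tv_j\|\le2\beta\|g_j\|$. By (3) and (4),
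$$-tv_j^\top s_j\ge-g_j^\top s_j-2\beta\|g_j\|\|s_j\|\ge\mathrm{pred}_j/2 .$$
Assumption 4.1 and the choice of $t$ then give $-v_j^\top s_j-\nu\|s_j\|^2\ge\mathrm{pred}_j$. By Lemma 2.1(a) and (4), the iteration is successful and
$$\Delta_j\ge c\|v_j\|^{2-\omega}/\gamma_j^2. \tag{12}$$

For a rational ball $U$, let $w_j=\|v_j\|^{1-\omega}/\gamma_j^2$ if $j$ is active and $x_j\in U$, and let $w_j=0$ otherwise. Applying Lemma 5.3 twice shows that, almost surely and for all such $U$,
$$\sum_jw_j1_{G_j^1}<\infty\quad\Longrightarrow\quad\sum_jw_j1_{G_j^0}<\infty .$$

Fix such a realization with a limit point $\bar x$ and infinitely many successful iterations, and take $U$ from Lemma 6.2 with $a=1$. By (12), the first series converges, and hence so does the second.

Consider a successful iteration with $x_j\in U$. If $G_j^0$ occurs, then $j$ is active and $d_j\le2w_j$ by (3). Otherwise, (4) gives $d_j\le C\Delta_j/\|v_j\|$. Therefore $\sum_{j:\,x_j\in U}d_j<\infty$. As at the end of the proof of Theorem 6.1, the iterates eventually remain in $U$, and so $\sum_jd_j<\infty$. ∎

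By (a) and (c), for analytic residuals and a deterministic sequence of guesses tending to zero, almost every bounded run converges to a single stationary point, however large the fixed variance is.

Part (b) is consistent with the accuracy observed in [5, section 6.1], where $n=2$, $\varsigma=10$, $\eta_1=10^{-3}$, and one of the guesses is $p=5\cdot10^{-3}$. There $Q(t)\approx t^2/(2\eta_1^2\varsigma^2)$ for small $t$. This gives $\epsilon_*\approx10^{-3}$, four orders of magnitude below the noise level.

## 9. Conclusions.

The method of [5] does not need increasingly accurate gradient models. With exact function values, its behavior is governed by how the guess $p_j$ compares with the probability that the model gradient lies in an explicit ball. For isotropic Gaussian noise and bounded Jacobian models, this gives convergence under vanishing guesses and the exact attainable accuracy under constant ones.

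Under the original hypotheses, we found the sharp condition $\alpha>2\theta$ for convergence of bounded sequences of iterates. We also determined the worst case complexity for every probability margin, including zero.

The results on persistent noise are asymptotic and come with no rate. Such rates, noisy function values, and a full analysis of the ensemble algorithm of [5, section 7] remain to be studied.

## Appendix.

*Proof of Lemma 2.1.* Let $h(t)=f(x+ts)$ for $t\in[0,1]$. Whenever $h(t)\le h(0)$, the point $x+ts$ lies in $L(x_0)$, and so
$$|h'(t)-v^\top s|\le\nu\|s\|^2. \tag{13}$$

For (a), let $t_*$ be the largest $t\in[0,1]$ such that $h\le h(0)$ on $[0,t]$. By (13), $h'(t_*)<0$, which forces $t_*=1$. Integrating (13) gives the bound.

For (b), let $t_0<1$ be the largest $t$ with $h(t)=h(0)$. Integrating (13) over $[t_0,1]$ gives
$$0<h(0)-h(1)\le(1-t_0)(-v^\top s+\nu\|s\|^2),$$
and the bound follows.

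For (c), if $v\ne0$, apply (a) with $s=-v/(2\nu)$ and use $f\ge0$. ∎

*Proof of Lemma 4.1.* We drop the index $j$ and put $H=J^\top J+\sigma I$.

The Cauchy step and the conjugate gradient iterates minimize (1) over a subspace containing $g$. If $\Pi$ is the orthogonal projector onto that subspace, then $\Pi(Hs+g)=0$. Hence
$$\sigma s+g=-\Pi J^\top Js,\qquad \mathrm{pred}=s^\top Hs/2\ge\sigma\|s\|^2/2.$$
Moreover, $\mathrm{pred}$ is at least the decrease of the Cauchy step, which is at least $\|g\|^2/(2(\|J\|^2+\sigma))$. Assumption 4.1 thus holds with $\theta_d=1/2$.

For the inexact solution $s=H^{-1}(r-g)$, let $y=g^\top H^{-1}g\ge\|g\|^2/(\|J\|^2+\sigma)$. Then $r^\top H^{-1}r\le\|r\|^2/\sigma\le\beta_{in}y$. Consequently,
$$\mathrm{pred}=\tfrac12(y-r^\top H^{-1}r)\ge\tfrac12(1-\beta_{in})y,\qquad \sigma\|s\|^2\le s^\top Hs\le4y .$$
This gives the first inequality of Assumption 4.1 with $\theta_d=(1-\beta_{in})/8$. The second follows from $\sigma s+g=r-J^\top Js$. ∎
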